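# On the Phase Transition of Log-Linear Policy Gradient Methods with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Known global guarantees for log-linear policy gradient methods require features that fit or order the action values, or else they carry a bias term. We study features that do neither: $d$ independent Gaussian features for $S$ states and $K$ actions. We prove that the optimization landscape changes when $d$ is of order $S\sqrt K$, far below the tabular dimension $SK$. Let $S,K\to\infty$ with $d/(S\sqrt K)\to\alpha$. If $\alpha>1/2$, then with high probability every MDP satisfies a second-order non-uniform Łojasiewicz inequality with no bias, and therefore has no suboptimal local maximum. If $\alpha<2/\sqrt{27}\approx0.385$, some contextual bandit has a strict local maximum worth half of the best feasible value. For contextual bandits, $2/\sqrt{27}$ is the exact threshold. For $\alpha>\sqrt3/2$, we obtain a local ascent method that finds an $\epsilon$-optimal policy in every MDP with exploring starts. It uses $\mathcal O(\log^3(1/\epsilon))$ exact evaluations or $\tilde{\mathcal O}(\epsilon^{-2})$ samples, with polynomial constants.

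## 1 Motivation

Convergence rates for tabular softmax policy gradient (PG) rest on gradient dominance: the gradient is small only if the policy is nearly optimal or nearly excludes an optimal action [Mei et al., 2020]. A log-linear policy sees only a projection of that gradient. The question is how much of the tabular theory survives the projection.

Aghaei et al. approach this question in three ways. They transfer the tabular rates to projected methods, at the price of a projection bias. They test these methods on randomly drawn features. In their Appendix E, they aim to avoid the bias by proving gradient dominance with respect to the best feasible policy.

Their first-order statement, Eq. (144), is false. In the bandit with features $(-1,0,1)$ and rewards $(1,0,1)$, the uniform policy is stationary and is the worst feasible policy. Random features do not repair it. Whenever $d<S(K-1)$, some nonzero reward perturbation with zero mean in each state is orthogonal to all features, and it makes the uniform policy stationary.

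We show that gradient dominance does hold at second order, and we locate the number of random features at which it starts. Above that number, the part of the tabular gradient lost in the projection reappears as positive curvature. This happens although the features capture, on average, only a fraction $\Theta(K^{-1/2})$ of the squared norm of a given value table.

## 2 Problem Formulation

Consider a discounted MDP with $S$ states, $K$ actions, rewards in $[0,1]$, discount factor $\gamma<1$, and an initial distribution with $\rho_{\min}=\min_s\rho(s)>0$. Put $N=SK$ and $H=1/(1-\gamma)$. A *contextual bandit* is an MDP whose transitions do not depend on the action.

A feature matrix $\Phi\in\mathbb R^{N\times d}$ has rows $\phi_i$, indexed by pairs $i=(s,a)$. It defines the policies $\pi_\theta(a|s)\propto\exp\langle\phi_{s,a},\theta\rangle$. Let $J(\theta)=V^{\pi_\theta}(\rho)$, and let $J^*$ be the optimal value over all policies. The occupancy measure $d^\pi(s)=\sum_t\gamma^t\,\mathbb P[s_t=s]$ lies in $[\rho_{\min},H]$. With $A^\pi$ the advantage function, the performance difference lemma reads

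$$V^{\pi'}(\rho)-V^{\pi}(\rho)=\sum_{s,a}d^{\pi'}(s)\,\pi'(a|s)\,A^\pi(s,a).\tag{1}$$

The gradient with respect to the logits is $u^J(s,a)=d^\pi(s)\pi(a|s)A^\pi(s,a)$, and $\nabla J=\Phi^\top u^J$. For a deterministic optimal policy $\pi^*$ with actions $a^*(s)$, Lemma 8 of Mei et al. [2020] states that

$$\|u^J\|\ge\mu(\theta)\,(J^*-J(\theta)),\qquad \mu(\theta)=\frac{\min_s\pi_\theta(a^*(s)|s)}{\sqrt S\,\|d^{\pi^*}/d^{\pi_\theta}\|_\infty}.\tag{2}$$

We also use a log-barrier of weight $\nu\in[0,1]$ on sets $B_s$ of at most two actions:

$$F(\theta)=J(\theta)+\nu\sum_s\sum_{a\in B_s}\log\pi_\theta(a|s),\qquad u^F_s=u^J_s+\nu(\mathbf 1_{B_s}-|B_s|\pi_s).\tag{3}$$

A subscript $s$ selects the coordinates of state $s$. Both logit gradients are *balanced*, meaning that their entries sum to zero in each state.

Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$ are decreasing. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. Define

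$$G_F(\theta)=\|\nabla F(\theta)\|+[\lambda_1(\nabla^2F(\theta))]_+,\qquad M(u)=\sum_iu_i\phi_i\phi_i^\top.\tag{4}$$

Thus $G_F$ vanishes exactly at the second-order stationary points, which include all local maxima.

Throughout, $\Phi$ has independent $\mathcal N(0,1/d)$ entries and

$$\min(S,K)\to\infty,\qquad d/(S\sqrt K)\to\alpha\in(0,\infty).\tag{5}$$

No relation between $S$ and $K$ is assumed. "With high probability" (w.h.p.) means with probability tending to one over $\Phi$. The MDP may be chosen after $\Phi$ is drawn. Constants $c,C>0$ may depend on $\alpha$.

## 3 Related Work

**Table 1:** Global guarantees for softmax policies.

| Work | Setting | Features | Result |
|---|---|---|---|
| Mei et al. [2020] | MDP | tabular | $\mathcal O(1/T)$ rate |
| Agarwal et al. [2021], Yuan et al. [2023] | MDP | fit the action values | natural PG converges up to an approximation error |
| Aghaei et al. | MDP | arbitrary | rates up to a projection bias |
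| Mei et al. [2023], Lin et al. [2025] | bandit | order the rewards, with further conditions | global convergence |
| This paper | MDP | $\Theta(S\sqrt K)$ Gaussian | gradient dominance and rates without bias, with a lower bound of the same order on $d$ for dominance |

Bhandari and Russo [2024] exclude suboptimal stationary points when the policy class is closed under policy improvement. Sherman et al. [2025] assume a variational form of gradient dominance. Chen et al. [2026] prove a non-uniform Łojasiewicz inequality for entropy-regularized log-linear policies under realizability. These conditions all relate the policy class to the MDP. In the other direction, Chen et al. [2019] construct features with exponentially many local maxima.

The idea that second-order conditions can replace missing parameters comes from low-rank semidefinite programming [Boumal et al., 2016]. The closest probabilistic result concerns ellipsoid fitting. Bandeira et al. [2023, Corollary 1.3] show that for $N\le cd^2$, w.h.p. no $u$ with zero sum makes $M(u)$ negative definite. An MDP requires $S+1$ positive eigenvalues rather than one. This moves the relevant scale from $\sqrt{SK}$ to $S\sqrt K$.

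Our proofs borrow the block decomposition of Candès et al. [2006], the interpolation norm of Montgomery-Smith [1990], and the comparison inequality of Gordon [1985]. Bubeck and Ganguly [2018] also compare Wishart and Wigner matrices one column at a time. Our algorithm combines a standard trust-region step, a sparse version of the barrier of Agarwal et al. [2021], and non-uniform smoothness [Mei et al., 2021].

## 4 Main Results

### 4.1 Gradient Dominance

For a direction $\xi\in\mathbb R^d$, write $v=\Phi\xi$ and $\bar v_s=\langle\pi_s,v_s\rangle$.

**Lemma 4.1 (Hessian).** *Let $u=u^F(\theta)$. Let $k=S$ if $\nu=0$, and $k=3S$ otherwise. Then $\lambda_1(\nabla^2F)\ge\lambda_{k+1}(M(u))$. In a contextual bandit with $\nu=0$,*

$$\xi^\top\nabla^2J\,\xi=\sum_{s,a}u(s,a)(v(s,a)-\bar v_s)^2=\sum_iu_iv_i^2-2\sum_s\bar v_s\langle u_s,v_s\rangle.\tag{6}$$

*Proof.* Along $\xi$, the first two derivatives of $\pi(a|s)$ are $\pi(a|s)(v(s,a)-\bar v_s)$ and $\pi(a|s)[(v(s,a)-\bar v_s)^2-\mathrm{Var}_{\pi_s}(v_s)]$. Let $\ell_s$ be the derivative of $\log d^\pi(s)$. Differentiate (1) and the barrier twice, using $\sum_a\pi(a|s)A^\pi(s,a)=0$:

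$$\xi^\top\nabla^2F\,\xi=\sum_{s,a}u(s,a)(v(s,a)-\bar v_s)^2-\nu\sum_s\sum_{a\in B_s}(v(s,a)-\bar v_s)^2+2\sum_s\ell_s\langle u^J_s,v_s\rangle.$$

In a contextual bandit $\ell_s=0$, which gives (6).

In general, impose $\langle u_s,v_s\rangle=0$ for all $s$. If $\nu>0$, also impose $v(s,a)=\bar v_s$ for $a\in B_s$. These are at most $k$ linear constraints. By (3) they imply $\langle u^J_s,v_s\rangle=0$, so the Hessian agrees with $M(u)$ on the resulting subspace. The Courant–Fischer theorem concludes the proof. □

**Theorem 4.2 (Above the threshold).** *In each case below there is $c\in(0,1]$ such that the statement holds w.h.p. with $\kappa=c/d$.*

*(i) If $\alpha>1/2$, then for every MDP and every $\theta$,*

$$G_J(\theta)\ \ge\ \kappa\|u^J(\theta)\|\ \ge\ \kappa\,\mu(\theta)\,(J^*-J(\theta)).\tag{7}$$

*(ii) If $\alpha>2/\sqrt{27}$, then (7) holds for every contextual bandit and every $\theta$.*

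*(iii) If $\alpha>\sqrt3/2$, then $G_F(\theta)\ge\kappa\|u^F(\theta)\|$ for every MDP, every objective (3) and every $\theta$.*

**Theorem 4.3 (Below the threshold).** *Let $0<\alpha<2/\sqrt{27}$. W.h.p., for every $\gamma$ there are a contextual bandit with uniform $\rho$ and a parameter $\theta$ such that*

$$\nabla J(\theta)=0,\qquad\nabla^2J(\theta)\prec0,\qquad J(\theta)=\tfrac12J^*,\qquad\sup_{\theta'}J(\theta')=J^*.$$

The proofs are in Appendices A and B. The failure in Theorem 4.3 is purely one of optimization, since the best feasible value is optimal. For small step sizes, this local maximum attracts PG. It also attracts the projected PG method of Aghaei et al., which is PG preconditioned by $(\Phi^\top\Phi)^{-1}$.

The constant $1/2$ has an informal explanation. At a local maximum, $M(u)$ has at most $S$ positive eigenvalues, so $u$ has at most $S$ large positive entries. Let $\mathsf a$ be their sum and let $y$ be the vector of small entries. The bulk of the spectrum is a semicircle with centre $-\mathsf a/d$ and radius $2\|y\|/\sqrt d$, which forces $\mathsf a\ge2\sqrt d\|y\|$. For the gradient to vanish, the small entries must cancel the large ones, which forces $\mathsf a\le\sqrt{SN/d}\,\|y\|$. The two requirements conflict when $d>\frac12S\sqrt K$.

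### 4.2 Algorithms

Fix $\Lambda=CH^4N/(\kappa\rho_{\min})$, with $C$ a large absolute constant, and let $\eta=1/(4\Lambda)$. Both algorithms access the MDP only through the gradient and Hessian of $J$ in $\mathbb R^d$.

> **Algorithm 1: Ascend$(F,\theta)$**
>
> Set $\tau=\kappa\nu/2$ and repeat:
> 1. Obtain estimates $\hat g$ of $\nabla F(\theta)$ and $\hat{\mathcal H}$ of $\nabla^2F(\theta)$.
> 2. Let $\xi$ maximize $\hat m(\xi)=\langle\hat g,\xi\rangle+\frac12\xi^\top\hat{\mathcal H}\xi$ over $\|\xi\|\le\eta$.
> 3. If $\hat m(\xi)<\eta^2\tau/6$, return $\theta$. Otherwise set $\theta\leftarrow\theta+\xi$.

> **Algorithm 2: Ascent with a rotating barrier**
>
> Start from any deterministic policy $\sigma$. In each stage $i=0,\dots,I$, make $\lceil H\rceil$ sweeps through the actions. For each action $a$ of a sweep:
> 1. Set $B_s=\{\sigma(s),a\}$ for all $s$, and set $\theta=0$.
> 2. For $j=0,\dots,i$, set $\theta\leftarrow\mathrm{Ascend}(F,\theta)$ with $\nu=2^{-j}$.
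> 3. Set $\sigma(s)\in\arg\max_{a'}\pi_\theta(a'|s)$ for all $s$.
>
> Output the last $\pi_\theta$.

### 4.3 Convergence Rates

We work on the event of Theorem 4.2, intersected with the high-probability event $\max_i\|\phi_i\|\le2$.

#### 4.3.1 Exact Evaluation

**Lemma 4.4 (Ascent).** *Suppose that $G_F\ge\kappa\|u^F\|$ everywhere and that both estimates in Algorithm 1 have error at most $\eta\tau/48$. Then the algorithm returns only when $G_F(\theta)<\tau$. Each update increases $F$ by at least $\eta^2\Gamma/12$, where $\Gamma=\max(G_F(\theta),\tau)$.*

*Proof.* For a unit vector $\xi$ and $t\in[0,1]$, let $\pi_t=\pi_{\theta+t\xi}$. By (1),

$$J(\theta+t\xi)-J(\theta)=\sum_{s,a}u^J(s,a)\,\frac{d^{\pi_t}(s)}{d^{\pi_0}(s)}\,\frac{\pi_t(a|s)}{\pi_0(a|s)}.$$

The first three derivatives of $\log\pi_t(a|s)$ are bounded by an absolute constant. So are the last ratio and its first three derivatives. For $j\le3$, the $j$-th derivative of $\mathbb P[s_h=s]$ is therefore at most $Ch^j$, and that of $d^{\pi_t}(s)$ is at most $CH^4$.

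Also $\|u^J\|_1\le\sqrt N\|u^F\|+4\nu S\le9N\Gamma/\kappa$. Hence the second and third derivatives of $F$ along the segment are at most $\Lambda\Gamma$ in absolute value. On the ball of radius $\eta$, the Taylor remainder and the estimation error are each at most $\eta^2\Gamma/24$.

Suppose $G_F\ge\tau$. One of the two terms in $G_F$ is at least $\Gamma/2$. A step along the gradient, or along a suitably signed top eigenvector, then gives the exact quadratic model a value of at least $\eta^2\Gamma/4$. Thus $\hat m(\xi)\ge\eta^2\Gamma/6$, and the algorithm does not return.

If $G_F<\tau$ and an update is made, the same bound on $\hat m(\xi)$ holds by the stopping rule. Subtracting the two errors proves the claim. □

With $\nu=0$ and $\alpha>1/2$, Lemma 4.4 and (7) show that the exact iterates of Algorithm 1 satisfy

$$J^*-J(\theta_T)\le(J^*-J(\theta_0))\exp\Big(-\frac{\eta^2\kappa}{12}\sum_{t<T}\mu(\theta_t)\Big).$$

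This bound involves the same coefficient $\mu$ as Theorem 4.3 of Aghaei et al., and it has no bias term. However, $\mu(\theta_t)$ may tend to zero. The barrier removes this dependence.

**Theorem 4.5 (Exact evaluation).** *Let $\alpha>\sqrt3/2$ and $D=16K^2H^2/\rho_{\min}$. W.h.p., in every MDP, Algorithm 2 makes at most $CKHD(I+1)^3/(\eta^2\kappa)$ evaluations and outputs a policy with*

$$\|V^*-V^{\pi_\theta}\|_\infty\le4D\,2^{-I}.$$

*Proof.* Let $\pi$ be returned by a call with weight $\nu$, and put $\zeta=2K\nu/\rho_{\min}$. Lemma 4.4 and Theorem 4.2(iii) give $\|u^F\|\le\nu/2$. For $a'\in B_s$, (3) then gives

$$\pi(a'|s)\big(\nu|B_s|-d^\pi(s)A^\pi(s,a')\big)\ge\nu/2.$$

Therefore $A^\pi(s,a')\le\zeta$ and $\pi(a'|s)\ge\nu/(6H^2)$. The most likely action $\sigma'(s)$ has probability at least $1/K$, so (3) also gives $A^\pi(s,\sigma'(s))\ge-\zeta$.

Applying (1) from each initial state yields $V^\pi\ge V^\sigma-H\zeta$ and $V^{\sigma'}\ge V^\pi-H\zeta$. For the current action $a$ of the sweep, $V^\pi(s)\ge Q^\pi(s,a)-\zeta\ge Q^\sigma(s,a)-H\zeta$. Hence

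$$V^{\sigma'}(s)\ge\max\{V^\sigma(s),Q^\sigma(s,a)\}-2H\zeta.$$

Let $\Delta=\|V^*-V^\sigma\|_\infty$. Chaining the last inequality over the $K$ actions shows that a sweep in stage $i$ replaces $\Delta$ by at most

$$\gamma\Delta+2KH\zeta=\gamma\Delta+D2^{-i}/(4H).$$

Suppose stage $i$ starts with $\Delta\le2D2^{-i}$, as stage $0$ does. It then ends with $\Delta\le(2/e+1/4)D2^{-i}\le D2^{-i}$, and $\Delta\le3D2^{-i}$ throughout. By induction this holds in every stage. Every policy returned with weight $2^{-j}$ is thus $4D2^{-j}$-optimal, which proves the error bound.

We have $F\le J^*$ and $S\le1/\rho_{\min}$. By the bounds on value and probabilities just obtained, a call with weight $2^{-j}$ and $j\ge1$ starts at $F\ge J^*-C(j+1)D2^{-j}$. The same holds for $j=0$, where $\theta=0$. By Lemma 4.4, the call makes at most $C(j+1)D/(\eta^2\kappa)$ evaluations. Summing over the calls completes the proof. □

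#### 4.3.2 Inexact Evaluation

**Theorem 4.6 (Sampled trajectories).** *In the setting of Theorem 4.5, Algorithm 2 can be run with on-policy trajectories started from $\rho$. With probability at least $1-\delta$, it outputs an $\epsilon$-optimal policy after*

$$\mathrm{poly}\big(S,K,H,\rho_{\min}^{-1},\log\tfrac1{\epsilon\delta}\big)\,\epsilon^{-2}$$

*transitions.*

*Proof.* Take $I=\lceil\log_2(4D/\epsilon)\rceil$. The derivatives of the barrier are known exactly. For a trajectory, put $L_h=\sum_{t\le h}\log\pi_\theta(a_t|s_t)$. The likelihood-ratio estimators of $\nabla J$ and $\nabla^2J$ are

$$\sum_{h<h_0}\gamma^hr_h\nabla L_h,\qquad\sum_{h<h_0}\gamma^hr_h(\nabla L_h\nabla L_h^\top+\nabla^2L_h).$$

They have norm at most $CH^3$ and bias at most $CH^3\gamma^{h_0/2}$. Lemma 4.4 requires accuracy $\eta\kappa2^{-I}/96$, which is $\epsilon$ divided by a polynomial. Choose $h_0$ to make the bias half of this. Then apply Hoeffding's inequality to each entry, with a union bound over the evaluations counted in Theorem 4.5. □

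## 5 Conclusion and Future Work

Order $S\sqrt K$ Gaussian features are enough for second-order gradient dominance in all MDPs, and the constant in front cannot be small. We determined it exactly for contextual bandits. For general MDPs we only place it between $2/\sqrt{27}$ and $1/2$, which differ by a factor below $1.3$.

The thresholds describe the objective. They are not lower bounds for all algorithms, and they do not imply that unregularized first-order PG converges, because it may still drift towards a suboptimal deterministic policy. Since $d\gg S$, the saving is in the number of actions. We expect the same constants for the uniform features used by Aghaei et al., but have not proved this.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- M. Aghaei, A. de Andrade, Q. Lin, S. Vaswani. On the convergence rates of log-linear policy gradient methods. Manuscript.
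- A. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181, 2023.
- J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.
- N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NIPS*, 2016.
- S. Bubeck, S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *IMRN*, 2018.
- E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *CPAM*, 2006.
- M. Chen, R. Gummadi, C. Harris, D. Schuurmans. Surrogate objectives for batch policy optimization in one-step decision making. *NeurIPS*, 2019.
- Z. Chen, D. Šiška, L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.
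- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- J. Mei et al. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.
- J. Mei et al. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.
- U. Sherman, T. Koren, Y. Mansour. Convergence of policy mirror descent beyond compatible function approximation. arXiv:2502.11033, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
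- R. Yuan, S. Du, R. Gower, A. Lazaric, L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*, 2023.

## A Proof of Theorem 4.2

We use Hoeffding's and Bernstein's inequalities, standard net bounds, and two Gaussian facts [Vershynin, 2018]:

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.
- The extreme singular values of a standard Gaussian $n\times n'$ matrix, with $n\le n'$, have expectations in $[\sqrt{n'}-\sqrt n,\sqrt{n'}+\sqrt n]$.

In regime (5), $S=o(d)$, $d=o(N)$, $N=o(d^2)$ and $\sqrt{SN}/d\to1/\alpha$. Let $k\in\{S,3S\}$ and $m=\lceil SK^{1/4}\rceil$, so that $m\log K=o(d)$. Union bounds over at most $(eK)^{3m}$ and $2^S$ sets give the following w.h.p., uniformly in the sets.

- **(R1)** Every submatrix $\Phi_I$ with at most $3m$ rows has all singular values $1+o(1)$.
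- **(R2)** For every set $\mathcal U$ of states, the corresponding rows satisfy $\|\Phi_{\mathcal U}\|\le\sqrt{N/d}\,(\sqrt{|\mathcal U|/S}+o(1))$.

A small constant $\delta>0$ is fixed before the limit (5) is taken. We write $\varepsilon_\delta$ for any uniform error with $\lim_{\delta\to0}\limsup|\varepsilon_\delta|=0$. Let $\mathrm{tr}\,M_+$ be the sum of the positive eigenvalues of $M$, and define

$$\bar M(w)=\sum_iw_i(\phi_i\phi_i^\top-I/d),\qquad\Psi(M)=\sum_{j>k}[\lambda_j(M)]_+,$$

$$\|u\|_\diamond=\max\{\langle u,x\rangle:\|x\|_\infty\le1,\ \|x\|\le\sqrt d\}.$$

We have $\|u\|\le\|u\|_\diamond\le\|u\|_1$ and $\mathbb E\,\mathrm{tr}(\bar M(w)\bar M(x))=(1+1/d)\langle w,x\rangle$. The function $\Psi$ is 1-Lipschitz in the nuclear norm. By interlacing, it does not increase under compression to a subspace.

### A.1 Random matrix estimates

**Lemma A.1 (Interpolation).** *Under (R1), for every index set $T$ with $|T|\le3S$ and every $q\in\mathbb R^T$, there is $\xi$ with*

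$$\Phi_T\xi=q,\qquad\|\Phi_{T^c}\xi\|_\infty\le2\|q\|/\sqrt m,\qquad\|\xi\|\le(1+o(1))\|q\|,\qquad\|\xi-\Phi_T^\top q\|=o(\|q\|).$$

*In particular, every deterministic policy is a limit of log-linear policies.*

*Proof.* Given $x\in\mathbb R^N$, split $T^c$ into blocks $T_1,T_2,\dots$ of size $m$, in decreasing order of $|x_i|$. Then $\sum_{j\ge2}\|x_{T_j}\|\le\|x_{T^c}\|_1/\sqrt m$. Applying (R1) to $T\cup T_1$ and to the other blocks gives

$$\|x_T\|\le(1+o(1))\|\Phi^\top x\|+2\|x_{T^c}\|_1/\sqrt m.$$

Consider the compact convex set of vectors $\Phi\xi+e$ with $\|\xi\|\le(1+o(1))\|q\|$, $e_T=0$ and $\|e\|_\infty\le2\|q\|/\sqrt m$. Its support function at $x$ is at least $\langle x_T,q\rangle$, so it contains $(q,0)$. This proves the first three properties. The fourth follows from $\|\xi-\Phi_T^\top q\|^2=\|\xi\|^2-2\|q\|^2+\|\Phi_T^\top q\|^2$. For the last claim, take $q=\mathbf 1$ on the chosen actions and scale $\xi$ to infinity. □

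**Lemma A.2 (Uniform concentration).** *Let $f$ be a deterministic, positively homogeneous function on symmetric matrices that is 1-Lipschitz in the nuclear norm. For each fixed $\epsilon>0$, w.h.p.,*

$$|f(\bar M(w))-\mathbb Ef(\bar M(w))|\le\epsilon\sqrt d\,\|w\|\qquad\text{for all }w.$$

*Proof.* Fix a unit vector $w$, and project each $\phi_i$ onto the ball of radius $2$. Under (R1) this changes nothing, and it changes the expectation by at most $\sqrt Ne^{-cd}$. The resulting function of $\Phi$ is 4-Lipschitz in the Frobenius norm. A deviation of $\epsilon\sqrt d$ therefore has probability at most $2e^{-\epsilon^2d^2/32}$. Since $N=o(d^2)$, we can take a union bound over an $\epsilon$-net of the unit sphere.

Apply this first to the nuclear norm, whose mean is at most $\sqrt{2d}$, with a $1/2$-net. We get $\|\bar M(w)\|_*\le4\sqrt d\|w\|$ for all $w$. The estimate for $f$ then extends from the net to the sphere, with $\epsilon$ replaced by $7\epsilon$. □

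**Lemma A.3 (Bulk).** *Let $r=\lceil\delta^{1/4}d\rceil$, and let $f_r$ be the sum of the $r$ largest eigenvalues. Fix $w\in\mathbb R^N$.*

*(a) We have $\mathbb E\,\mathrm{tr}\,\bar M(w)_+\ge c\|w\|_\diamond$, with $c$ independent of $\delta$.*

*(b) Let $y$ be a restriction of $w$ to some coordinates, with $\|y\|_\infty\le\delta/d$ and $\|y\|\le1/\sqrt d$. Then $\frac dr\,\mathbb Ef_r(\bar M(w))\ge2\sqrt d\|y\|-\varepsilon_\delta$.*

*Proof.* (a) Let $x$ attain the maximum defining $\|w\|_\diamond$. Bernstein's inequality and a net give $\mathbb P(\|\bar M(x)\|>t)\le e^{-cdt}$ for $t\ge C$. Hence

$$\|w\|_\diamond\le\mathbb E\,\mathrm{tr}(\bar M(w)\bar M(x))\le C\,\mathbb E\|\bar M(w)\|_*+C\sqrt d\,\|w\|e^{-cd}.$$

The last term is $o(\|w\|_\diamond)$. Also $\mathbb E\|\bar M(w)\|_*=2\,\mathbb E\,\mathrm{tr}\,\bar M(w)_+$, since the trace has mean zero.

(b) The function $f_r$ is convex, so Jensen's inequality lets us replace $w$ by $y$. Assume $y\ne0$ and put $Z=\sqrt d\,\Phi$. Condition on the first $j-1$ columns $Z_{<j}$. The part of column $j$ of $d\bar M(y)$ above the diagonal is then Gaussian with covariance $\Sigma_j=Z_{<j}^\top\mathrm{diag}(y)^2Z_{<j}$. Write it as $\Sigma_j^{1/2}g_j$, with $g_j$ standard Gaussian and independent of the past.

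The $g_j$ form the upper triangle of a standard Gaussian Wigner matrix $W$ with zero diagonal. Moreover,

$$\mathbb E\big\|\Sigma_j^{1/2}-\|y\|I\big\|_F^2\le\frac{\mathbb E\|\Sigma_j-\|y\|^2I\|_F^2}{\|y\|^2}=\frac{j(j-1)\|y\|_4^4}{\|y\|^2}\le\delta^2.$$

Each diagonal entry of $d\bar M(y)$ has variance at most $2/d$. Thus $\mathbb E\|d\bar M(y)-\|y\|W\|_F^2\le2d\delta^2+2$, and $\mathbb E\|\bar M(y)-\|y\|W/d\|_*\le2\delta$ for large $d$.

By Wigner's theorem, the spectral distribution of $W/\sqrt d$ converges to the semicircle law on $[-2,2]$. Since $f_r(W)\ge0$, this gives $\mathbb Ef_r(W/\sqrt d)\ge r(2-\varepsilon_\delta)$. The claim follows because $2\delta d/r\le2\delta^{3/4}$. □

**Lemma A.4 (Peaks).** *W.h.p. the following holds for every $p\in\mathbb R^N$ with at most $d/8$ nonzero entries. If $p_{(1)}\ge p_{(2)}\ge\cdots$ are its positive entries, padded with zeros, then*

$$\sum_{i>k}p_{(i)}\le34\,\Psi(M(p))+o(\|p\|_1).$$

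*Proof.* Let $I$ index the $2m$ largest positive entries, or all of them if there are fewer. Let $P$ project onto the span of these rows. By (R1), $\|P\phi_j\|=o(1)$ for $j\notin I$, and $\lambda_i(M(p_I))\ge p_{(i)}/2$ for $i\le2m$. Compressing by $P$ gives

$$\sum_{k<i\le2m}p_{(i)}\le2\Psi(M(p))+o(\|p\|_1).$$

Next fix disjoint sets $I,I'$ of size at most $d/8$, with $|I|=2l$ and $l\ge m$. Let $P'$ project onto the orthogonal complement of the rows in $I'$, and condition on those rows. The quantity $(\sum_{j>l}\sigma_j(\Phi_IP')^2)^{1/2}$ is 1-Lipschitz in $\Phi_I$. Its mean is at least $\sqrt l(\sqrt{7/8}-\sqrt{1/8})\ge\sqrt l/2$. Hence

$$\mathbb P\big(\sigma_l(\Phi_IP')<1/4\big)\le2e^{-dm/32}.$$

There are at most $(eK)^{2d}$ such pairs of sets and $m\gg\log K$. So w.h.p. $\sigma_l(\Phi_IP')\ge1/4$ for all of them.

When $p_{(2l)}>0$, let $I$ index the $2l$ largest positive entries and $I'$ the negative entries. This gives $\lambda_l(M(p))\ge p_{(2l)}/16$. Therefore $\sum_{i>2m}p_{(i)}\le2\sum_{l\ge m}p_{(2l)}\le32\Psi(M(p))$. □

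### A.2 Vectors without positive curvature

Let $\|u\|_\diamond=1$. Let $y$ be the restriction of $u$ to the entries with $|u_i|\le\delta/d$, and put $\mathsf t=\sqrt d\|y\|$. We need two consequences of the definition of the norm.

- Any $n$ entries of $u$ have $\ell_1$ norm at most $\max(1,\sqrt{n/d})$.
- If $n\le d$ and a restriction $w$ of $u$ has $\|w\|_\infty\le1/n$, then $\|w\|\le1/\sqrt n$. Otherwise $x=\sqrt n\,w/\|w\|$ would give $\|u\|_\diamond>1$.

The second gives $\mathsf t\le1$. If $u-y$ has $n$ nonzero entries, the first gives $n\delta/d\le\|u-y\|_1\le\max(1,\sqrt{n/d})$. Hence $\|u-y\|_1\le1/\delta$.

**Lemma A.5 (Structure).** *W.h.p. the following holds whenever $\sum_iu_i=0$, $\|u\|_\diamond=1$ and $\lambda_{k+1}(M(u))\le\delta/d$. There is a set $T$ of at most $k$ indices with $u_i>\delta/d$ whose mass $\mathsf a=\sum_{i\in T}u_i$ satisfies*

$$\mathsf a\ge2\mathsf t-\varepsilon_\delta,\qquad\mathsf a\ge c-\varepsilon_\delta,\tag{8}$$

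*with $c>0$ independent of $\delta$.*

*Proof.* Rank the entries by absolute value and put $n_j=\lceil\delta^jd\rceil$. For some $1\le j\le\lceil1/\delta\rceil$, the entries with ranks in $(n_{j+1},n_j]$ have $\ell_1$ norm at most $\delta$. Let $p$ consist of the first $n_{j+1}$ entries and $w$ of those after rank $n_j$. Put $b=\sum_iw_i$. Then

$$\|w\|\le n_j^{-1/2},\qquad|b|\le1,\qquad\Psi(M(p)+M(w))\le3\delta.$$

There are boundedly many values of $j$, and $\sqrt d\|w\|$ is bounded. All uses of Lemma A.2 below thus have uniform error $o(1)$.

Let $n=n_{j+1}+k$, which is eventually at most $2\delta n_j$. For fixed $w$, the sum of the $n$ largest singular values of $\bar M(w)$ has mean at most $\sqrt{2n}\|w\|\le2\sqrt\delta$. By Lemma A.2, the corresponding sum for $M(w)=\bar M(w)+(b/d)I$ is at most $3\sqrt\delta$. It follows that

$$\mathrm{tr}\,M(w)_+\le6\sqrt\delta,\qquad\Psi(M(p))\le6\sqrt\delta.$$

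The first bound uses $\lambda_{i+n_{j+1}}(M(w))\le\lambda_i(M(p)+M(w))$. The second uses compression to the range of $M(p)$.

We have $f_r(\bar M(w))+rb/d\le\mathrm{tr}\,M(w)_+$ and $\mathrm{tr}\,\bar M(w)_+\le\mathrm{tr}\,M(w)_++|b|$. The entries of $y$ outside $w$ have Euclidean norm at most $\delta/\sqrt d$. Lemmas A.2 and A.3 therefore give

$$2\mathsf t\le-b+\varepsilon_\delta,\qquad c\|w\|_\diamond\le|b|+\varepsilon_\delta.$$

Let $T$ index the $k$ largest positive entries of $p$, or all of them if there are fewer, omitting those at most $\delta/d$. Lemma A.4 gives $\|p_+\|_1\le\mathsf a+\varepsilon_\delta$. Since $u$ sums to zero,

$$2\mathsf t-\varepsilon_\delta\le-b\le\mathsf a-\|p_-\|_1+\varepsilon_\delta.$$

This proves the first inequality in (8). It also bounds $|b|$ and $\|p_-\|_1$ by $\mathsf a+\varepsilon_\delta$. Finally, $1\le\|p\|_1+\delta+\|w\|_\diamond\le C\mathsf a+\varepsilon_\delta$. □

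### A.3 General MDPs

Suppose that $u$ is balanced, $\|u\|_\diamond=1$, and

$$\|\Phi^\top u\|+[\lambda_{k+1}(M(u))]_+\le\delta/d.\tag{9}$$

Take $T$ from Lemma A.5. For $T'\subseteq T$ and $q\in\mathbb R^{T'}$ with $\|q\|_\infty\le3$, let $\xi$ be given by Lemma A.1 and let $v=\Phi\xi$. Outside $T'$ we have $|v_i|=\mathcal O(K^{-1/8})$. Let $T'_s$ be the part of $T'$ in state $s$. The bound $\|u-y\|_1\le1/\delta$ and (9) give

$$\langle u_s,v_s\rangle=\sum_{i\in T'_s}u_iq_i+\langle y_s,v_s\rangle+e_s,\qquad\sum_s|e_s|=o(1),\qquad\sum_s\langle u_s,v_s\rangle=o(1).\tag{10}$$

Choose $T'=T$ and $q=\mathbf 1$. By (R2),

$$\mathsf a\le\|y\|\,\|\Phi\|\,\|\xi\|+o(1)\le\frac{\sqrt{k/S}}{\alpha}\,\mathsf t+o(1).$$

If $\alpha>\frac12\sqrt{k/S}$, this contradicts (8) for a sufficiently small fixed $\delta$. By homogeneity, the left side of (9) is then at least $\delta\|u\|_\diamond/d\ge\delta\|u\|/d$ for every balanced $u$. Lemma 4.1 and (2) yield parts (i) and (iii). □

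### A.4 Contextual bandits

Let $k=S$. For fixed $\pi$, both the gradient and the Hessian (6) are linear in $u$. So suppose that $\|u\|_\diamond=1$ and $G_J\le\delta/d$. Then (9) holds, and hence so do (8) and (10).

The directions $\xi$ of Section A.3 satisfy $\|v\|^2\le CNS/d\le Cd$. Consequently $|\sum_iy_iv_i^2|\le C\delta$ and $\sum_s|\langle u_s,v_s\rangle|\le C$. Also $\bar v_s=\sum_{i\in T'_s}\pi_iq_i+o(1)$, uniformly in $s$. The form (6) is at most $\delta\|\xi\|^2/d=o(1)$, so

$$\sum_{i\in T'}u_iq_i^2\le2\sum_s\Big(\sum_{i\in T'_s}\pi_iq_i\Big)\langle u_s,v_s\rangle+C\delta+o(1).\tag{11}$$

**Step 1: one peak per state.** In each state, list the members of $T$ in decreasing order of probability. Give the second, third, and later members the values $q=1,-1,1,\dots$. Their weighted alternating sum is at most the largest probability. A value in $[-1,0]$ for the first member therefore makes $\sum_i\pi_iq_i=0$ in that state. By (11), the members that are not first have total mass $\varepsilon_\delta$. Remove them from $T$.

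**Step 2: peaks have large probability.** Split the states into $n=\lceil\delta^{-1/2}\rceil$ groups of nearly equal size. For a group $\mathcal U$, take $q=\mathbf 1$ on the set $T'$ of its peaks with $\pi_i<0.45$. By (10), (11) and (R2),

$$0.1\sum_{i\in T'}u_i\le\|y_{\mathcal U}\|\,\|\Phi_{\mathcal U}\|\,\|\xi\|+C\delta+o(1)\le\frac{\sqrt d\|y_{\mathcal U}\|}{\alpha n}+C\delta+o(1).$$

Summed over the groups, the right side is at most $1/(\alpha\sqrt n)+Cn\delta+o(1)=\varepsilon_\delta$. Remove these peaks too. The bounds (8) remain valid.

**Step 3: the constant.** Let $\mathcal U$ be the set of states that still have a peak, and write $|\mathcal U|=|T|=xS$. Define

$$h=-\Phi_T\Phi^\top y_{\mathcal U},\qquad h'=-\Phi_T\Phi^\top y_{\mathcal U^c}.$$

Since $\|\Phi\|\|y\|=\mathcal O(S^{-1/2})$, Lemma A.1 lets us replace $\xi$ by $\Phi_T^\top q$ in the terms $\langle y_s,v_s\rangle$, at a total cost of $o(1)$.

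Take $q_i=1/\pi_i\in[1,\sqrt5]$. By (10), the sum of $\langle u_s,v_s\rangle$ over $\mathcal U$ equals minus the sum over $\mathcal U^c$, up to $o(1)$. Thus (11) gives the first relation below. Applying (10) to $q'_i=1-q_i^2/3$ gives the second:

$$\sum_{i\in T}u_iq_i^2\le2\langle h',q\rangle+\varepsilon_\delta,\qquad\sum_{i\in T}u_iq'_i=\langle h+h',q'\rangle+o(1).$$

Add one third of the first to the second. We have $|q_i'|\le\frac23$ and $q_i'+\frac23q_i=\frac43-\frac13(q_i-1)^2\in[0,\frac43]$. By (R1), (R2) and the Cauchy–Schwarz inequality,

$$\mathsf a\le\sqrt{xS}\Big(\tfrac23\|h\|+\tfrac43\|h'\|\Big)+\varepsilon_\delta\le\frac{\mathsf t}{\alpha}\sqrt{x\Big(\tfrac49x+\tfrac{16}9(1-x)\Big)}+\varepsilon_\delta\le\frac{4\,\mathsf t}{\sqrt{27}\,\alpha}+\varepsilon_\delta.$$

The maximum over $x$ is attained at $x=2/3$. If $\alpha>2/\sqrt{27}$, this contradicts (8) for small $\delta$, which proves part (ii). □

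## B Proof of Theorem 4.3

The construction follows the equality case of Section A.4. Rescale the features to have variance one, which does not affect local maxima. For a unit vector $\xi$, write $v=\Phi\xi$. By (R2), $\|v\|\le2\sqrt N$.

Since $\alpha^2<4/27$, we can fix $t_1\in(0,1/2)$ such that

$$3\alpha^2\big(t_1^2+2(1-t_1)^2\big)<1/3.\tag{12}$$

Split the states into a set $\mathcal S_1$ of size $S_1=\lceil2S/3\rceil$ and a set $\mathcal S_2$ of size $S_2=S-S_1$. Put $t_2=(1-t_1)S_1/S_2$, and write $t(s)=t_j$ for $s\in\mathcal S_j$. We call the $K'=K-2$ actions $3,\dots,K$ *ordinary*.

### B.1 Two lemmas

**Lemma B.1 (Correction).** *W.h.p., for each $j\in\{1,2\}$ and every $e\in\mathbb R^d$, there is a balanced $w$ supported on the ordinary actions of $\mathcal S_j$ with $\Phi^\top w=e$, $\|w\|_\infty\le C\|e\|/N$, and*

$$\|M(w)\|+\sqrt S\max_{\|\xi\|=1}\min_{c_0\in\mathbb R}\Big(\sum_{s\in\mathcal S_j}(\langle w_s,v_s\rangle-c_0)^2\Big)^{1/2}\le CK^{-1/4}\|e\|.$$

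*Proof.* Form $\lfloor K'/2\rfloor$ disjoint pairs of ordinary actions in each state of $\mathcal S_j$, giving $n\asymp N$ pairs. For a unit vector $e$, let $w^e$ have the entries $\pm\frac{\sqrt\pi}{2n}\,\mathrm{sign}\langle e,\phi_i-\phi_{i'}\rangle$ on the pair $(i,i')$.

Then $\mathbb E\,\Phi^\top w^e=e$, and $\mathbb EM(w^e)=0$ by the symmetry $\Phi\mapsto-\Phi$. The vectors $\Phi_s^\top w^e_s$ are independent and identically distributed. After centring they are subgaussian with constant $C\sqrt K/N$.

Hoeffding's and Bernstein's inequalities, with nets, now bound both $\|\Phi^\top w^e-e\|$ and the displayed seminorm of $w^e$ by $C\sqrt{d/N}$, except with probability $e^{-10d}$. These bounds hold simultaneously on a $1/4$-net of vectors $e$. For an arbitrary target, a multiple of some $w^e$ thus leaves a residual of at most half its norm. Repeat on the residual and sum the geometric series. □

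**Lemma B.2 (Spectral edge).** *Let $Z$ be a standard Gaussian $n\times n'$ matrix. Let $E$ be a fixed symmetric matrix, and let $z>0$ satisfy $zE\prec I$. For independent standard Gaussian vectors $g\in\mathbb R^{n'}$ and $h\in\mathbb R^n$, and every $t$,*

$$\mathbb P\big(\lambda_1(Z^\top EZ)>t\big)\le2\,\mathbb P\big(\|g\|^2/z+h^\top E(I-zE)^{-1}h\ge t\big).$$

*Proof.* We use the following form of the inequality of Gordon [1985]. Let $X_{ij}$ and $Y_{ij}$ be centred Gaussian processes with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. Then, for deterministic $\psi$, the variable $\max_i\min_j(X_{ij}+\psi_{ij})$ is stochastically smaller than $\max_i\min_j(Y_{ij}+\psi_{ij})$.

By rotation invariance, assume $E$ is diagonal, and discard its zero entries. Split $x=(x_+,x_-)$ according to the signs of the entries $E_i$. Then

$$\lambda_1(Z^\top EZ)=\max_{\|\xi\|=1,\,x_+}\ \min_{x_-}\ 2\langle x,Z\xi\rangle-\sum_ix_i^2/E_i.$$

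Compare $X=\langle x,Z\xi\rangle+g_0\|x\|$, where $g_0$ is an independent standard Gaussian, with $Y=\|x\|\langle g,\xi\rangle+\langle h,x\rangle$. Their covariances differ by

$$(\|x\|\|x'\|-\langle x,x'\rangle)(1-\langle\xi,\xi'\rangle),$$

which is nonnegative and vanishes for $\xi=\xi'$. Gordon's inequality applies with $x_\pm$ restricted to balls, whose radii we then send to infinity. Conditioning on $g_0\ge0$ costs the factor $2$.

Finally, use $2\|x\|\langle g,\xi\rangle\le\|g\|^2/z+z\|x\|^2$ and optimize each coordinate. Coordinate $i$ contributes $h_i^2E_i/(1-zE_i)$. □

### B.2 The instance

**The policy.** By Lemma A.1, there is $\theta$ with logit $3\log K$ for action $1$ in $\mathcal S_1$, logit $-6\log K$ for action $2$ in every state, and all other logits $o(1)$. Let $\pi=\pi_\theta$. Then:

- $\pi(2|s)\le K^{-6}$, and all other actions have probability at least $cK^{-3}$.
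- In $\mathcal S_1$, $\pi(1|s)=1-\mathcal O(K^{-2})$.
- In $\mathcal S_2$, $\pi_s$ is within Euclidean distance $o(K^{-1/2})$ of the uniform distribution.

**The logit gradient.** Let $b=S_1^{-1}\sum_{s\in\mathcal S_1}\phi_{s,1}$ and $\hat b=b/\|b\|$. W.h.p., $\|b\|^2=(1+o(1))d/S_1\asymp\sqrt K$.

Condition on $b$ and write each ordinary row as $\phi_i=g_i\hat b+Z_i$, with $Z_i\perp\hat b$. Then $g$ and $Z$ are independent and standard Gaussian. Let $\tilde g_s$ be $g_s$ minus its mean if $\|g_s\|_\infty\le\log K$ and $\|g_s\|^2\le2K'$. Otherwise, which has probability $\mathcal O(K^{-2})$, let $\tilde g_s=0$. On the ordinary actions, define

$$u^0_s=-\mathbb 1\{s\in\mathcal S_1\}\,\mathbf 1-t(s)\|b\|\,\tilde g_s.$$

We have $\langle\tilde g_s,g_s\rangle=\|\tilde g_s\|^2$ and $\mathbb E(\|\tilde g_s\|^2-K')^2=\mathcal O(K)$. By Markov's inequality, w.h.p.,

$$\|u^0\|_\infty\le CK^{1/4}\log K,\qquad\|u^0\|^2=(1+o(1))Kd\big(t_1^2+2(1-t_1)^2\big),\tag{13}$$

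$$\sum_s\big(\langle u^0_s,g_s\rangle+t(s)K'\|b\|\big)^2\le N\|b\|^2\log K.\tag{14}$$

Hence $\sum_{s\in\mathcal S_j}\Phi_s^\top u^0_s$ is within $\mathcal O(N)$ of $-t_jK'S_jb$. Indeed, (14) controls its component along $\hat b$, and the orthogonal component has norm at most $2\sqrt d\|u^0\|=\mathcal O(N)$ w.h.p.

Let $u^2$ have the entries $u^2(s,2)=-u^2(s,3)=K^4\pi(2|s)/2\le K^{-2}$, and be zero elsewhere. Let $u^3$ equal $K'$ on action $1$ of each state in $\mathcal S_1$, and be zero elsewhere. Then $\Phi^\top u^3=K'S_1b$.

Since $t_1S_1+t_2S_2=S_1$, two applications of Lemma B.1, with targets of norm $\mathcal O(N)$, give a vector $u^1$ such that

$$u=u^0+u^1+u^2+u^3\ \text{ is balanced},\qquad\Phi^\top u=0,\qquad\sum_{s\in\mathcal S_1}\Phi_s^\top(u^0_s+u^1_s)=-t_1K'S_1b.\tag{15}$$

**The rewards.** Make every state absorbing, let $\rho$ be uniform, and set

$$r(s,a)=\frac12+\frac{u(s,a)}{K^4\,\pi(a|s)}.$$

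Action $2$ has reward $1$, and all other rewards are $1/2+o(1)$. So $J^*=H$, and $\sup J=J^*$ by Lemma A.1. Since $u$ is balanced, $J(\theta)=H/2$ and $u^J(\theta)=Hu/(SK^4)$. Therefore $\nabla J(\theta)=0$.

### B.3 The Hessian

Let $\mathcal Q(\xi)$ be the form (6) for this $u$. We show that it is negative for every unit vector $\xi$. All error terms below are uniform in $\xi$.

Write $\xi=\xi_0\hat b+\xi'$ with $\xi'\perp\hat b$, and put $v'=Z\xi'$. Let $\beta=\langle b,\xi\rangle$, so that $\xi_0=\mathcal O(K^{-1/4}|\beta|)$. Put

$$w=u^0+u^1,\qquad\chi_s=\langle w_s,v_s\rangle,\qquad a_s=v(s,1).$$

We call a term *negligible* if it is $o(N(1+\beta^2))$.

The contribution of $u^2$ is $\mathcal O(K^{-2}N)$. Replacing $\bar v_s$ by $a_s$ in $\mathcal S_1$ costs $\mathcal O(K^{-1}N)$, because $\|u_s\|=\mathcal O(K)$. Up to negligible terms, therefore,

$$\mathcal Q(\xi)=\sum_iw_iv_i^2-2\sum_{s\in\mathcal S_2}\bar v_s\chi_s-\sum_{s\in\mathcal S_1}(2a_s\chi_s+K'a_s^2).$$

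**The first sum.** Lemma B.1 gives $\|M(u^1)\|=o(N)$. By (13), w.h.p.,

$$\Big|\sum_iu_i^0g_i^2\Big|\le CNK^{1/4}\log K,\qquad\Big\|\sum_iu_i^0g_iZ_i\Big\|\le CN\log K.$$

These quantities are multiplied by $\xi_0^2$ and $2\xi_0$, respectively. The first sum thus equals $\sum_iu_i^0v_i'^2$ up to negligible terms.

**The second sum.** The matrix of per-state feature averages has norm $\mathcal O(\sqrt{d/K})$ w.h.p. Since $\pi_s$ is nearly uniform in $\mathcal S_2$, we get $\sum_{s\in\mathcal S_2}\bar v_s^2=o(S)$. Next, split

$$\chi_s=\xi_0\langle u_s^0,g_s\rangle+\langle u_s^0,v_s'\rangle+\langle u_s^1,v_s\rangle.\tag{16}$$

As vectors indexed by $s$, the three terms have Euclidean norm at most $CK\sqrt S(1+|\beta|)$. For the first, this is (14). For the second, the vectors $Z_s^\top u_s^0$ are conditionally independent Gaussians with coordinate variance $\mathcal O(K\|b\|^2)$, so their matrix has norm $\mathcal O(\sqrt{Kd}\,\|b\|)$ w.h.p. For the third, use $\|u^1\|_\infty\le C$. By the Cauchy–Schwarz inequality, the second sum is negligible.

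**The third sum.** The mean of $a_s$ over $\mathcal S_1$ is $\beta$. By (15), the mean of $\chi_s$ is $-t_1K'\beta$. Separate these means and complete the square. For any $c_0\in\mathbb R$,

$$-\sum_{s\in\mathcal S_1}(2a_s\chi_s+K'a_s^2)\le-(1-2t_1)K'S_1\beta^2+\frac1{K'}\sum_{s\in\mathcal S_1}(\chi_s-c_0)^2.$$

Choose $c_0$ to centre the first and third terms of (16), as in (14) and Lemma B.1. The last term is then at most $\frac2{K'}\sum_{s\in\mathcal S_1}\langle u_s^0,v_s'\rangle^2$ plus a negligible term. Altogether,

$$\mathcal Q(\xi)\le-(1-2t_1)K'S_1\beta^2+\xi'^\top Z^\top EZ\xi'+o(N(1+\beta^2)),\tag{17}$$

where $E=\mathrm{diag}(u^0)+\frac2{K'}\sum_{s\in\mathcal S_1}u_s^0u_s^{0\top}$ is block diagonal and independent of $Z$.

**The spectral edge.** Take $z=3d/N$. By (13), $z\|u^0\|_\infty=o(1)$. For $s\in\mathcal S_1$ we have $\|u_s^0\|^2\le K'(1+\|b\|^2/2)$. Hence

$$z\|E\|\le z\|b\|^2+o(1)=\tfrac92\alpha^2+o(1)\le\tfrac23.$$

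The matrix $E$ differs from $\mathrm{diag}(u^0)$ by a matrix of rank at most $S$. By interlacing and (13),

$$\mathrm{tr}\,E(I-zE)^{-1}=\sum_i\frac{u_i^0}{1-zu_i^0}+\mathcal O(S/z)=N\Big(-\tfrac23+3\alpha^2\big(t_1^2+2(1-t_1)^2\big)+o(1)\Big).$$

In Lemma B.2, the quadratic form in $h$ has this mean and has variance $\mathcal O(N/z^2)=o(N^2)$. The other term is $(1+o(1))d/z=(1/3+o(1))N$ w.h.p. By (12), it follows that $\lambda_1(Z^\top EZ)\le-cN$ w.h.p.

Finally, $\|\xi'\|^2=1-\beta^2/\|b\|^2$ and $t_1<1/2$. So (17) gives $\mathcal Q(\xi)\le-cN(1+\beta^2)$, with a smaller $c>0$, for every unit vector $\xi$. Hence $\nabla^2J(\theta)\prec0$. □
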